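# Tame limit Datalog: a decidability dichotomy for the types of first-class predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cathcart Burn, Ong, Ramsay and Wagner proved that higher-order limit Datalog is decidable over suitable background theories when every predicate has an *initial* type. We replace this condition by a weaker one, *tameness*, which is checkable in polynomial time and constrains only the *first-class* predicates, those that occur inside arguments. Tame problems are decidable over every background for which first-order limit Datalog is decidable. Over linear integer arithmetic the condition is exact: for every set $T$ of limit types, the problems whose first-class predicates have types in $T$ form a decidable class if and only if $T$ is tame. When *all* predicates must have types in $T$, the same equivalence holds under a saturation hypothesis on $T$, which is automatic up to order 2 and cannot be dropped in general. We also show that the order-$k$ initial fragment over the integers is $k$-NEXPTIME-complete.

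## I. Introduction

Constrained Horn clauses define predicates recursively on top of a background theory. Over linear integer arithmetic their satisfiability problem is undecidable. *Limit Datalog*, due to Kaminski et al. [2], recovers decidability by giving each predicate at most one numeric argument, in which it must be monotone.

Cathcart Burn, Ong, Ramsay and Wagner [1] carried this restriction to higher-order logic, and to preordered structures $W$ other than the integers. They showed that the unrestricted higher-order language is undecidable. Their main theorem gives decidability under two hypotheses:

- The first-order theory of $W$ is decidable, and every upward closed subset of $W$ is definable.
- Every predicate has an *initial* type. Roughly, whatever precedes the $W$-argument has lower order than the rest of the type.

They asked which sets of types give a decidable language over the integers, and they left the complexity open.

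**Example I.1 (Total distance).** Let $S$ be the vertex set of a graph with source $s_0$, listed by FIRST, NEXT and LAST, and let $\mathrm{Open}:S\to o$ describe a set of vertices. Consider the following clauses, with both numeric predicates closed upwards.

$$
\begin{aligned}
\mathrm{Dist}\ p\ y\ n&\leftarrow y=s_0\wedge n\ge 0\\
\mathrm{Dist}\ p\ y\ (n+1)&\leftarrow \mathrm{Dist}\ p\ z\ n\wedge \mathsf{EDGE}(z,y)\wedge p\ y\\
\mathrm{Sum}\ f\ y\ n&\leftarrow \mathsf{FIRST}(y)\wedge f\ y\ n\\
\mathrm{Sum}\ f\ y\ (m+n)&\leftarrow \mathsf{NEXT}(z,y)\wedge \mathrm{Sum}\ f\ z\ m\wedge f\ y\ n\\
\bot&\leftarrow \mathsf{LAST}(y)\wedge \mathrm{Sum}\ (\mathrm{Dist}\ \mathrm{Open})\ y\ 100
\end{aligned}
$$

They are unsatisfiable exactly when the distances from $s_0$ through open vertices add up to at most 100. Neither Dist nor Sum has an initial type. In fact, the type of Sum on its own gives an undecidable language, by Theorem IV.2. But Sum is never used inside an argument here, and our decidability theorem covers the example.

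### Contributions

For a set $T$ of types with at most one $W$-argument each, let $\mathrm{LD}(T)$ be the class of problems in which all predicates have types in $T$. Let $\mathrm{LD}^*(T)$ be the larger class in which this is required only of the *first-class* predicates, those occurring inside arguments.

*(i) A larger decidable class, over more backgrounds.* Every tame problem reduces to a first-order limit problem over the same background (Theorem III.2). This weakens both hypotheses of the main theorem of [1]. All that we ask of $W$ is decidability of first-order limit Datalog, which is clearly necessary.

*(ii) A matching undecidability theorem.* Over the integers, $\mathrm{LD}^*(T)$ is decidable if and only if $T$ is tame. The same holds for $\mathrm{LD}(T)$ when $T$ is *saturated* (Theorem IV.2). This answers the question of [1] for saturated sets, including all sets of order at most 2, and yields continuum many maximal decidable extensions of the initial types. We do not classify $\mathrm{LD}(T)$ when $T$ is neither tame nor saturated. Proposition V.3 shows that it can then be decidable.

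*(iii) Complexity.* The order-$k$ initial fragment over the integers is $k$-NEXPTIME-complete (Theorem V.2).

### Tame limit Datalog

A partial application $X\,N_1\cdots N_j$ holds some values and waits for others. Its type can have infinitely many distinguishable inhabitants only if both sides carry unbounded information. Tameness says that no collection of types can sustain this.

> A type $\rho$ **captures** $\sigma$ if $T$ contains a type $\sigma_1\to\cdots\to\sigma_j\to\rho$ with $\sigma$ among the $\sigma_i$. The set $T$ is **tame** if there is no nonempty finite set $C$ of relational types each of which takes an argument in $C\cup\{W\}$ and captures a type in $C\cup\{W\}$.

### Names, tables and numerals

For decidability we represent a relation either by a *name*, which records the partial application that produced it, or by a *table* of its values. Both devices appear in the entwined structures of [1], where they are tied to type order and to a candidate model. We choose between them type by type and independently of any model, which turns the construction into a translation of clauses.

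For undecidability we must compute with whatever types the set $C$ provides. We build numerals for the integers at all these types simultaneously. Reading a numeral of one type requires writing numerals of another, so the definitions are circular. An induction on magnitude and then on type size shows that they work.

### Outline

Section II fixes notation. Sections III and IV prove the two halves of the dichotomy. Section V treats particular backgrounds and sets of types, with two proofs deferred to the appendices. Section VI discusses related work.

## II. Technical preliminaries

### A. Types and clauses

Fix a nonempty finite set $S$, with equality and a constant for each element. Fix also a nonempty first-order structure $W$ whose signature contains a preorder $\le$. "Over $\mathbb Z$" means that $W$ is the integers with linear arithmetic and the usual order.

A *relational type* has the form $\sigma_1\to\cdots\to\sigma_n\to o$, where $n\ge0$ and each $\sigma_i$ is $S$, $W$ or relational. The $\sigma_i$ are its *argument types*. The types $\sigma_{j+1}\to\cdots\to\sigma_n\to o$ are its *suffixes*, which are *proper* for $j\ge1$. It is *active* if some $\sigma_i$ is $W$, and *inactive* otherwise. The types $S,W,o$ have order 0, and
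$$\mathrm{order}(\sigma\to\rho)=\max(\mathrm{order}(\sigma)+1,\mathrm{order}(\rho)).$$

Terms are built by application from variables and from predicate symbols of relational type. Thus a term of type $S$ or $W$ is a variable. An *atom* is a term $h\,N_1\cdots N_j$ of type $o$. We call the $N_i$, and recursively their own arguments, *arguments*. *Definite* and *goal* clauses have the forms
$$X\,\bar x\leftarrow\varphi\wedge A_1\wedge\cdots\wedge A_m,\qquad \bot\leftarrow\varphi\wedge A_1\wedge\cdots\wedge A_m .$$
Here $\bar x$ lists distinct variables, the $A_i$ are atoms, and the *constraint* $\varphi$ is a conjunction of atomic formulas of $S$ and $W$. Variables outside the head are *local* and may have any type.

Satisfiability refers to the standard semantics, with full function spaces. Disjunctions in bodies and background terms in argument positions are the usual abbreviations.

### B. Limit problems

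A *limit type* is a relational type with at most one argument of type $W$. A *limit problem* is a finite set of clauses in which every predicate has a limit type, and every predicate $X$ of active type has the *limit clause*
$$X\,\bar z\,x\,\bar z'\leftarrow y\le x\wedge X\,\bar z\,y\,\bar z' .$$
The problem is *first-order* if predicates take only arguments of types $S$ and $W$, and no atom is headed by a variable. A predicate is *first-class* if it occurs in an argument.

A limit type is *initial* [1] if its relational argument types are initial and, in case it is active, each argument type before $W$ has lower order than the suffix beginning with $W$.

From now on $T$ is a set of limit types, possibly infinite. We call a class of problems *decidable* if some algorithm decides satisfiability for all its members.

### C. Ground derivations

Given a problem $\Gamma$, introduce constants for the elements of $S$ and $W$, and a constant $\top$ at every relational type. A *value* is a closed term built from these constants and the first-class predicates. A *ground atom* is a predicate or $\top$, fully applied to values.

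The *derivable* ground atoms, written $\vdash A$, form the least set that contains those headed by $\top$ and is closed under the instances of definite clauses by values whose constraint is true. We say that $\Gamma$ is *refuted* if some such instance of a goal clause has only derivable atoms.

The following is a ground form of the completeness theorem of [5]. The proof uses a logical relation, as in [1].

**Lemma II.1.** *$\Gamma$ is satisfiable if and only if it is not refuted.*

*Proof.* Reading $\top$ as the total relation, derivable atoms hold in every model. This gives one direction.

Suppose $\Gamma$ is not refuted. Define a relation $d\lhd V$ between semantic elements and values. At $S$ and $W$ it is equality. At a relational type it holds if $\vdash V\bar U$ whenever $d\,\bar e$ is true and $\bar e\lhd\bar U$. Every element is related to some value, namely its constant or $\top$.

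Declare $X\bar e$ true iff $\vdash X\bar U$ for all $\bar U$ with $\bar e\lhd\bar U$. Each first-class predicate is then related to its own symbol, and $\lhd$ is preserved by application. So if a valuation $\alpha$ is pointwise related to a substitution $\theta$, every atom true under $\alpha$ is derivable under $\theta$. In particular the goal clauses hold.

Let the body of a clause with head $X\bar x$ hold under $\alpha$, and let $\alpha(\bar x)\lhd\bar U$. Extend $\bar x\mapsto\bar U$ to a substitution related to $\alpha$. The clause derives $X\bar U$. Hence the head holds under $\alpha$. ∎

## III. Tame limit Datalog

**Definition III.1.** Relative to $T$, a relational type $\rho$ *captures* $\sigma_1,\dots,\sigma_j$ whenever $\sigma_1\to\cdots\to\sigma_j\to\rho$ belongs to $T$. An *obstruction* is a nonempty finite set $C$ of relational types such that each $\rho\in C$ has an argument type in $C\cup\{W\}$ and captures a type in $C\cup\{W\}$. The set $T$ is *tame* if it has no obstruction. A limit problem is *tame* if the types of its first-class predicates form a tame set.

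Note that $T$ is tame iff all its finite subsets are.

**Theorem III.2 (Decidability).** *Over any $W$, one can compute from a tame problem $\Gamma$ an equisatisfiable first-order limit problem $\Gamma^\circ$. Its predicates have type $o$ or $W\to o$, and each of its constraints is the $W$-part of a constraint of $\Gamma$.*

*Hence tame problems over $W$ are decidable if and only if first-order limit problems over $W$ are. In particular, they are decidable if $W$ has a decidable first-order theory and all its upward closed subsets are definable.*

### A. Rankings

**Definition III.3.** A *ranking* for $T$ gives every relational type a rank in $\mathbb N$ and declares it either *named* or *tabulated*, so that:

- **(R1)** each argument type of a tabulated type is $S$ or a relational type of smaller rank;
- **(R2)** each type captured by a named type is $S$ or a relational type of smaller rank;
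- **(R3)** if $\rho$ is named, so is every $\sigma\to\rho$.

**Lemma III.4.** *A set with a ranking is tame. For finite $T$, tameness is decidable in polynomial time, and a ranking can be computed if $T$ is tame.*

*Proof.* A member of least rank in an obstruction would violate (R1) or (R2).

Let $T$ be finite. Put $F_0=\{S\}$. Obtain $F_{i+1}$ from $F_i$ by adding each relational type whose captured types all lie in $F_i$, or whose argument types all lie in $F_i$. A type that is not a suffix of a member of $T$ captures nothing, and so lies in $F_1$. Only the suffixes need to be tracked, and the sequence stabilises in polynomial time. If any relational types are left out, they form an obstruction.

Otherwise, let the rank of $\rho$ be the least $r$ with $\rho\in F_r$. Declare $\rho$ named iff its captured types all lie in $F_{r-1}$. Then (R1) and (R2) hold.

For (R3), let $\rho$ be named and of rank $r$. Everything captured by $\sigma\to\rho$ is captured by $\rho$. So $\sigma\to\rho$ has rank $r'\le r$, and is named if $r'=r$. If $r'<r$ and it were tabulated, the argument types of $\rho$ would lie in $F_{r'-1}$, contradicting the choice of $r$. ∎

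**Example III.5.** Let $T_0$ consist of the initial types together with $\nu$ and $W\to\nu$ for every inactive $\nu$. Take rank to be order, and name exactly the active types. This is a ranking, because an active type captures only through initial types. So $T_0$ is tame, and Theorem III.2 contains the main theorem of [1].

Tameness also lets a type capture types of higher order than its own. For instance, $\{(W\to(W\to o)\to o)\to W\to o\}$ is tame, since the type captured by $W\to o$ captures nothing itself.

### B. The translation

Fix a tame problem $\Gamma$ and a ranking for the types of its first-class predicates. Define finite sets $D_\sigma$ of *codes*, for $\sigma\ne W$, by induction on rank.

- $D_S=S$.
- If $\rho$ is named, $D_\rho$ consists of $\top$ and the *names* $X\,c_1\cdots c_j$. Here $j\ge0$, the predicate $X:\sigma_1\to\cdots\to\sigma_j\to\rho$ is first-class, and $c_i\in D_{\sigma_i}$.
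- If $\rho=\tau_1\to\cdots\to\tau_n\to o$ is tabulated, $D_\rho$ consists of all *tables* $F\subseteq D_{\tau_1}\times\cdots\times D_{\tau_n}$.

In a *code tuple*, positions of type $W$ hold variables or elements of $W$, and the other positions hold codes.

For every predicate $X$ of $\Gamma$ and every code tuple $\bar c$ for its arguments, we introduce a first-order atom $\langle X\bar c\rangle$. Its predicate symbol is determined by $X$ and the codes in $\bar c$. Its argument is the $W$-entry of $\bar c$, if there is one. This also defines $\langle e\,\bar d\rangle$ when $e$ is a name. Let $\langle\top\bar d\rangle$ be *true*, and for a table $F$ let $\langle F\bar d\rangle$ be the truth value of $\bar d\in F$. We put $\top\bar c=\top$.

Let $\eta$ assign codes to the variables of a clause that are not of type $W$, and let it fix $W$-variables and predicate symbols. We define positive formulas $H(M;\bar d)$, read "$M$ holds of $\bar d$", and $E(M;e)$, read "$M$ may be encoded by $e$". For $x:S$, let $E(x;s)$ be the truth value of $\eta(x)=s$. For $M=h\bar N$ of relational type, put

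$$
\begin{aligned}
H(M;\bar d)&=\bigvee_{\bar c}\big(E(\bar N;\bar c)\wedge\langle\eta(h)\,\bar c\,\bar d\rangle\big),\\
E(M;F)&=\bigwedge_{\bar d\in F}H(M;\bar d)&&\text{for an argument of tabulated type},\\
E(M;e)&=\bigvee_{\bar c\,:\,\eta(h)\bar c=e}E(\bar N;\bar c)&&\text{for an argument of named type}.
\end{aligned}
$$

Here $\bar c$ ranges over the code tuples for $\bar N$ with $c_i=N_i$ at positions of type $W$, and $E(\bar N;\bar c)$ is the conjunction of $E(N_i;c_i)$ over the other positions. In the last line $h$ has a named type by (R3), so $\eta(h)$ is $\top$ or a name. If it is a name, then no $N_i$ has type $W$, by (R2). In both cases $\eta(h)\bar c$ is a code.

For every clause $X\bar x\leftarrow\varphi\wedge\bigwedge_iA_i$ and every $\eta$, the problem $\Gamma^\circ$ contains
$$\langle X\,\eta(\bar x)\rangle\leftarrow\varphi\eta\wedge\bigwedge_iH(A_i;\varepsilon),$$
where $\varepsilon$ is the empty tuple. Goal clauses are treated in the same way. We evaluate the constraints on $S$ and expand the disjunctions to obtain Horn clauses.

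The formula $E(z;\eta(z))$ is true for every variable $z$ not of type $W$. So the translated limit clauses imply the limit clauses of the new predicates, which we add.

**Lemma III.6.** *If $\Gamma$ is not refuted, then $\Gamma^\circ$ is satisfiable.*

*Proof.* Relate codes to values by induction on rank. At $S$ and $W$ let $\preceq$ be equality, and put:

- $\top\preceq V$ iff $V$ is headed by $\top$;
- $X\bar c\preceq V$ iff $V=X\bar U$ with $\bar c\preceq\bar U$;
- $F\preceq V$ iff $\vdash V\bar U$ whenever $\bar d\in F$ and $\bar d\preceq\bar U$.

Every code is related to some value: use $\top$ for tables and induction for names. Declare $\langle X\bar c\rangle$ true iff $\vdash X\bar U$ for all $\bar U\succeq\bar c$. Then, whenever $e\preceq V$ or $e=V$ is a predicate symbol,
$$\langle e\,\bar d\rangle\text{ true and }\bar d\preceq\bar U\quad\Longrightarrow\quad\vdash V\bar U.\tag{1}$$

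Let $\theta$ be a substitution by values with $\eta(x)\preceq\theta(x)$ for all $x$ not of type $W$, and evaluate $W$-variables by $\theta$. We claim:

(a) if $H(M;\bar d)$ is true and $\bar d\preceq\bar U$, then $\vdash(M\theta)\bar U$;

(b) if $E(M;e)$ is true, then $e\preceq M\theta$.

Part (b) is clear at $S$. Argue by induction on $M=h\bar N$. A true disjunct of $H(M;\bar d)$ has $\bar c\preceq\bar N\theta$ by the induction hypothesis, so (1) gives (a). At a tabulated type, (b) follows from (a). At a named type, it follows from $\eta(h)\preceq h\theta$ and $\bar c\preceq\bar N\theta$.

Suppose the body of a translated definite clause is true for some values of its $W$-variables. Let $\bar U$ be related to the tuple in its head. Extend these values and $\bar x\mapsto\bar U$ to a substitution $\theta$ as above. By (a) every $A_i\theta$ is derivable, hence so is $X\bar U$. Thus the translated head is true. In the same way, a translated goal with a true body would refute $\Gamma$. ∎

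**Lemma III.7.** *If $\Gamma^\circ$ is satisfiable, then $\Gamma$ is not refuted.*

*Proof.* Fix a model of $\Gamma^\circ$. Define $V^\#$ by induction on the value $V$. At $S$ and $W$ put $V^\#=V$. For $V=h\bar U$ put
$$V^\#=h\,\bar U^\#\ \text{ at a named type},\qquad V^\#=\{\bar d:\langle h\,\bar U^\#\bar d\rangle\text{ is true}\}\ \text{ at a tabulated type}.$$
In both cases $\langle V^\#\bar d\rangle$ is equivalent to $\langle h\,\bar U^\#\bar d\rangle$. It follows that
$$\langle(V\bar L)^\#\,\bar d\rangle\iff\langle V^\#\,\bar L^\#\,\bar d\rangle .$$
Also $(V\bar L)^\#=V^\#\bar L^\#$ if $V\bar L$ has a named type, by (R3). Call a ground atom $h\bar U$ *good* if $\langle h\,\bar U^\#\rangle$ is true.

Given a substitution $\theta$ by values, take $\eta(x)=\theta(x)^\#$ for $x$ not of type $W$, and evaluate $W$-variables by $\theta$. In each disjunction defining $H$ or $E$, select $\bar c=(\bar N\theta)^\#$. By induction on terms, the identities above show that $E(M;(M\theta)^\#)$ is true for every argument $M$ not of type $W$. They then show that $H(A;\varepsilon)$ is true whenever $A\theta$ is good.

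By induction on derivations, the translated definite clauses make every derivable atom good. The translated goals therefore exclude a refutation. ∎

*Proof of Theorem III.2.* Equisatisfiability follows from Lemmas II.1, III.6 and III.7. First-order problems have no first-class predicates, so they are tame, which gives the equivalence. The last assertion follows because first-order limit problems are decidable under the stated hypothesis on $W$ [1, Sec. III-A]. ∎

## IV. Undecidability beyond tame sets

Throughout this section we work over $\mathbb Z$.

**Definition IV.1.** A set $T$ is *saturated* if $W$ is captured by every inactive type that mentions $W$, is an argument type of a member of $T$, and is a proper suffix of a member of $T$.

For example, $T$ is saturated if it contains $W\to\nu$ for each inactive argument type $\nu$ of its members. Every set of types of order at most 2 is saturated, because a relational type of order at most 1 that mentions $W$ is active.

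**Theorem IV.2 (Dichotomy).** *Let $T$ be any set of limit types. Over $\mathbb Z$:*

1. *$\mathrm{LD}^*(T)$ is decidable if and only if $T$ is tame.*
2. *If $T$ is saturated, $\mathrm{LD}(T)$ is decidable if and only if $T$ is tame.*

In particular, the single predicate type $(\mathbb Z\to o)\to\mathbb Z\to o$ already gives an undecidable language.

### A. Numerals from an obstruction

Fix an obstruction $C$. For each $\rho\in C$ choose:

- an argument position of $\rho$, of type $a(\rho)\in C\cup\{W\}$;
- a type $\pi(\rho)=\bar\sigma\to\rho$ in $T$ and a position in $\bar\sigma$, of type $c(\rho)\in C\cup\{W\}$.

Call $\sigma\in C\cup\{W\}$ *grounded* if $c^\ell(\sigma)=W$ for some $\ell\ge0$, and *cyclic* if $c^\ell(\sigma)=\sigma$ for some $\ell\ge1$.

For $u:\rho$, write $u\cdot v$ for the atom that applies $u$ to $v$ in the chosen position. For $K:\pi(\rho)$, write $K[u]$ for the partial application of type $\rho$ with $u$ in the chosen position of $\bar\sigma$. All other positions are *padding*. In clauses they are filled by fresh variables.

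Let $\mathcal F$ be a finite set of functions of the form
$$f(n)=\gamma\lfloor(n-\beta)/\alpha\rfloor+\delta\qquad(\alpha,\gamma\ge1),$$
containing the identity and $n\mapsto n\pm1$. These functions are monotone, and their graphs are definable by constraints with a local variable.

Introduce predicates $Z_\rho$ and $K_{\rho,f}$ of type $\pi(\rho)$, for $\rho\in C$ and $f\in\mathcal F$. We write $K_{\rho,\pm}$ when $f(n)=n\pm1$, and $Z_\rho[\,]$ for the partial application of type $\rho$ to padding alone. Define *numerals* by $\underline n_W=n$ and, for $n\ge0$,
$$\underline 0_\rho=Z_\rho[\,],\qquad \underline{n+1}_\rho=K_{\rho,+}[\underline n_{c(\rho)}],\qquad \underline{-n-1}_\rho=K_{\rho,-}[\underline{-n}_{c(\rho)}].$$

Next we define a body formula $\mathrm{Ge}_\sigma(u,n)$, meant to say that $u:\sigma$ is at least $n$. Let $\mathrm{Ge}_W(u,n)$ be $u\ge n$. For $\sigma\in C$ and $\tau=a(\sigma)$, the formula should test $u\cdot\underline{-n}_\tau$ although $n$ is a variable. There are two cases.

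*Case 1: $\tau$ is grounded*, say $c^\ell(\tau)=W$. Let $K_\pm^\ell[x]$ be the $\ell$-fold nesting $K_{\tau,\pm}[K_{c(\tau),\pm}[\cdots[x]\cdots]]$. Define $\mathrm{Ge}_\sigma(u,n)$ as
$$\big(n\le-\ell\wedge u\cdot K_+^\ell[-n-\ell]\big)\vee\big(n\ge\ell\wedge u\cdot K_-^\ell[-n+\ell]\big)\vee\bigvee_{|k|<\ell}\big(n=-k\wedge u\cdot\underline k_\tau\big).$$

*Case 2: $\tau$ is not grounded.* Let $\kappa$ range over $\{\tau,c(\tau),c^2(\tau),\dots\}\subseteq C$, and let $\bar t=(t_\kappa)_\kappa$ be variables of these types. Introduce a predicate $\mathrm{Seek}_\sigma$ with the three clauses
$$
\begin{aligned}
\mathrm{Seek}_\sigma\,x\,u\,\bar t&\leftarrow x\ge0\wedge u\cdot t_\tau,\\
\mathrm{Seek}_\sigma\,x\,u\,\bar t&\leftarrow\mathrm{Seek}_\sigma\,(x\mp1)\,u\,(K_{\kappa,\pm}[t_{c(\kappa)}])_\kappa .
\end{aligned}
$$
It has a limit type and will not be first-class. Define $\mathrm{Ge}_\sigma(u,n)$ as $\mathrm{Seek}_\sigma\,(-n)\,u\,(\underline0_\kappa)_\kappa$.

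Let $\Delta$ consist of the clauses for Seek, the limit clauses of all these predicates, and
$$Z_\rho[\,]\cdot v\leftarrow\mathrm{Ge}_{a(\rho)}(v,0),\tag{2}$$
$$K_{\rho,f}[u]\cdot v\leftarrow\mathrm{Ge}_{c(\rho)}(u,m)\wedge\mathrm{Ge}_{a(\rho)}(v,-f(m)).\tag{3}$$

We first exhibit a model in which the numerals are no larger than intended. Put $e_W(n)=\mathrm{val}(n)=n$ for integers $n$. By induction on the size of $\rho\in C$, define an element $e_\rho(r)$ of type $\rho$ for each $r\in\mathbb Z\cup\{\pm\infty\}$, and a number $\mathrm{val}(u)$ for each element $u$ of type $\rho$:

- $e_\rho(r)\cdot v$ holds, regardless of padding, iff $\mathrm{val}(v)\ge-m$ for some integer $m\le r$;
- $\mathrm{val}(u)=\sup\{n\in\mathbb Z: u\cdot e_{a(\rho)}(-n)\text{ holds for some padding}\}$.

By induction, $e_\rho(r)\cdot e_{a(\rho)}(-n)$ holds iff $n\le r$. Hence $\mathrm{val}(e_\rho(r))=r$. Put $f(\pm\infty)=\pm\infty$.

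**Lemma IV.3.** *$\Delta$ has a model in which $Z_\rho[\,]=e_\rho(0)$ and $K_{\rho,f}[u]=e_\rho(f(\mathrm{val}(u)))$ for all padding, and in which $\mathrm{Ge}_\sigma(u,n)$ implies $\mathrm{val}(u)\ge n$.*

*Proof.* Interpret $Z_\rho$ and $K_{\rho,f}$ as stated, so that $\underline n_\sigma$ denotes $e_\sigma(n)$. Let $\mathrm{Seek}_\sigma\,x\,u\,\bar t$ hold iff $\mathrm{val}(u)+k+x\ge0$ for every integer $k$ with $\bar t=(e_\kappa(k))_\kappa$.

The first clause for Seek holds because $u\cdot e_\tau(k)$ implies $\mathrm{val}(u)\ge-k$. The other two preserve $k+x$. The assertion about Ge follows in Case 2 by taking $k=0$. In Case 1 it holds because every disjunct applies $u$ to $e_\tau(-n)$.

Clause (2) is now immediate. The body of (3) gives $f(m)\le f(\mathrm{val}(u))$ and $\mathrm{val}(v)\ge-f(m)$, so its head holds. Finally, each predicate is monotone in its $W$-argument, or ignores it if it is padding. So the limit clauses hold. ∎

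Conversely, the numerals are large enough in every model. Here we fill all padding with one fixed element of each type. At $W$ let $u\succcurlyeq n$ mean $u\ge n$. At $\rho\in C$ let it mean that $u\cdot v$ holds for all $v\succcurlyeq-n$.

**Lemma IV.4.** *In every model of $\Delta$:*

1. *$\underline n_\sigma\succcurlyeq n$;*
2. *$u\succcurlyeq n$ implies $\mathrm{Ge}_\sigma(u,n)$;*
3. *$u\succcurlyeq m$ implies $K_{\rho,f}[u]\succcurlyeq f(m)$.*

*Proof.* For $\sigma\in C$, the atom $u\cdot\underline{-n}_{a(\sigma)}$ implies $\mathrm{Ge}_\sigma(u,n)$. In Case 1 this is the definition. In Case 2, unfolding the appropriate recursive clause $|n|$ times leads to $\mathrm{Seek}_\sigma\,0\,u\,(\underline{-n}_\kappa)_\kappa$, which the first clause supplies. Together with clause (3), this gives two implications:

- part 1 at $(a(\sigma),-n)$ implies part 2 at $(\sigma,n)$;
- part 2 at $(c(\rho),m)$ and at $(a(\rho),-f(m))$ implies part 3 at $(\rho,f,m)$.

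We prove parts 1 and 2 by induction on $|n|$ and, for fixed $|n|$, on the size of $\sigma$. Both are trivial at $W$. Let $\sigma\in C$. Part 2 follows from the first implication, since $a(\sigma)$ is smaller than $\sigma$.

Part 1 for $n=0$ follows from clause (2) and part 2 at $(a(\sigma),0)$. For $n>0$, the induction hypothesis gives both parts at $(c(\sigma),n-1)$, and part 2 at $(a(\sigma),-n)$. The second implication then yields $K_{\sigma,+}[\underline{n-1}_{c(\sigma)}]\succcurlyeq n$. The case $n<0$ is symmetric. Part 3 now follows in general. ∎

### B. Simulating a machine

A *machine* has finitely many states, including $q_0$ and $q_h$, and finitely many transitions
$$(q,\alpha k+\beta)\longrightarrow(q',\gamma k+\delta)\qquad(k\in\mathbb Z),$$
where $\alpha,\gamma\ge1$. A configuration *halts* if it can reach the state $q_h$.

Whether $(q_0,1)$ halts is undecidable. Indeed, under Minsky's coding of two counters as $2^i3^j$ [9], the increments, decrements and zero tests of a two-counter machine become multiplications, exact divisions and tests for a nonzero remainder.

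For each transition put
$$f(n)=\gamma\lfloor(n-\beta)/\alpha\rfloor+\delta,\qquad g(n)=\gamma\lceil(n-\beta)/\alpha\rceil+\delta,$$
and include $f$ in $\mathcal F$. As in the undecidability proof of [1], we pin down an integer by two bounds. We use the following property of floor and ceiling.

(∗) If $l\le r$ are integers, then $f(l)\le g(r)$. Equality holds iff $l=r$ and the transition applies to $l$, and then the common value is its result.

Choose $\sigma\in C$ that is grounded or cyclic; one exists because $C$ is finite. Choose also a limit type $\pi$ with arguments of types $\sigma$ and $W$. For each state $q$ take a predicate $Q_q:\pi$, and write $Q_q(u,x)$ for its padded atom.

Fix $\ell\ge1$ with $c^\ell(\sigma)\in\{W,\sigma\}$ and put
$$U_f=K_{\sigma,f}[K_{c(\sigma),\mathrm{id}}[\cdots K_{c^{\ell-1}(\sigma),\mathrm{id}}[z]\cdots]].$$
This term has $\ell$ layers. The variable $z$ is $y$ if $c^\ell(\sigma)=W$, and $u$ otherwise. Let $\Gamma$ consist of $\Delta$, the limit clauses of the $Q_q$, and
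$$
\begin{aligned}
Q_{q_h}(u,x)&\leftarrow\mathrm{Ge}_\sigma(u,y)\wedge y+x\ge0,\\
Q_q(u,x)&\leftarrow\mathrm{Ge}_\sigma(u,y)\wedge Q_{q'}(U_f,-g(-x))\qquad\text{for each transition},\\
\bot&\leftarrow Q_{q_0}(\underline1_\sigma,-1).
\end{aligned}
$$

**Lemma IV.5.** *$\Gamma$ is unsatisfiable if and only if $(q_0,1)$ halts.*

*Proof.* Take a halting run and any model of the definite clauses. We show by backward induction along the run that $Q_q(u,-n)$ holds for each of its configurations $(q,n)$ and each $u\succcurlyeq n$. Choose $y=n$. Lemma IV.4 gives $\mathrm{Ge}_\sigma(u,n)$, which settles the last configuration. For a step to $(q',n')$ it also gives $U_f\succcurlyeq f(n)=n'=g(n)$, so the induction hypothesis applies. Since $\underline1_\sigma\succcurlyeq1$, the goal clause fails.

Now suppose that $(q_0,1)$ does not halt. Extend the model of Lemma IV.3 by declaring $Q_q(u,x)$ true iff
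$$\mathrm{val}(u)+x>0,\quad\text{or}\quad \mathrm{val}(u)+x=0\text{ and }(q,-x)\text{ halts}.$$
The limit clauses, the clause for $q_h$ and the goal clause hold.

Suppose a transition clause has a true body and a false head. Put $l=\mathrm{val}(u)$ and $r=-x$. Then $y\le l\le r$, so $l$ is an integer, and
$$\mathrm{val}(U_f)\le f(l)\le g(r).$$
Since $Q_{q'}(U_f,-g(r))$ is true, both inequalities are equalities and $(q',g(r))$ halts. By (∗), $l=r$ and $(q,r)$ halts. So the head is true, a contradiction. ∎

*Proof of Theorem IV.2.* Tameness gives decidability by Theorem III.2. Suppose $T$ has an obstruction.

For part 1, take $\pi=\sigma\to W\to o$. Only the $Z_\rho$ and $K_{\rho,f}$ occur in arguments, and their types lie in $T$. So $\Gamma\in\mathrm{LD}^*(T)$, and Lemma IV.5 gives undecidability.

For part 2, we first improve the obstruction. Let $s(\rho)=c(\rho)$ for active $\rho$, and $s(\rho)=a(\rho)$ for inactive $\rho$. In neither case is $s(\rho)=W$; in the first this is because $\pi(\rho)$ is a limit type. So $s$ has a cycle $C'\subseteq C$. The cycle contains an active type $\rho_0$, since $s$ reduces the size of inactive types.

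Every member of $C'$ is both a proper suffix and an argument type of members of $T$. It also mentions $W$, as one sees by iterating $a$. By saturation, for inactive $\rho\in C'$ we may choose $\pi(\rho)$ afresh so that $c(\rho)=W$. For active $\rho\in C'$ we reset $a(\rho)=W$. With these choices $C'$ is an obstruction.

If $C'$ has an inactive member, then all its members are grounded. Otherwise they are all cyclic and every $a(\rho)$ is $W$. In both situations Case 2 never occurs, and we may take $\sigma=c(\rho_0)$ and $\pi=\pi(\rho_0)$. Every predicate of $\Gamma$ then has its type in $T$. ∎

**Corollary IV.6.** *There are continuum many sets $T$ that properly contain the initial types and are maximal among all sets of limit types for which $\mathrm{LD}(T)$ is decidable over $\mathbb Z$.*

*Proof.* Let $A_i=W\to S\to\cdots\to S\to o$, with $i$ copies of $S$. For each $i$, add to the set $T_0$ of Example III.5 one of $A_{2i}\to A_{2i+1}$ and $A_{2i+1}\to A_{2i}$. The result has a ranking: name the active types, and use twice the order as rank, plus one for each chosen target $A_j$.

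By Zorn's lemma it extends to a maximal tame set. Every superset of $T_0$ is saturated, so any further type causes undecidability. Different choices give different maximal sets, because the two types for one $i$ together have the obstruction $\{A_{2i},A_{2i+1}\}$. ∎

## V. Examples

### A. Words under the subword order

The theorem of [1] does not apply to the set of all words under the subword order, since even its existential theory with constants is undecidable [14]. For this reason lossy channel systems are not covered there. Our translation leaves constraints unchanged, so it suffices to restrict their shape.

**Corollary V.1.** *Let $W$ be the set of words over a finite alphabet, with the subword order or its converse, and with all rational relations as background relations. Satisfiability is decidable for tame problems in which no $W$-variable occurs twice in one constraint.*

*Proof.* The restriction passes to $\Gamma^\circ$, so each of its constraints defines a rational relation. By Higman's lemma, every model of $\Gamma^\circ$ interprets the unary predicates by regular languages. Enumerate all such interpretations. Checking a clause amounts to testing whether a rational relation meets a product of regular languages, which is decidable. In parallel, search for a refutation, using Lemma II.1. ∎

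Sending and receiving on a channel are rational relations. So this covers reachability for systems with a lossy channel, and also allows branching clauses and tame higher-order parameters.

### B. Initial problems over the integers

Say that a problem has *order $k$* if its predicates have order at most $k$ and its variables have order less than $k$.

**Theorem V.2.** *Let $k\ge1$ and $|S|\ge2$. Satisfiability of order-$k$ limit problems over $\mathbb Z$ whose predicates all have initial types is $k$-NEXPTIME-complete.*

The proof is in Appendix A.

### C. An unsaturated set

Let $A=W\to o$, $B=A\to o$ and $T_1=\{B\to A,\ A\to B\}$, a set of order 3. It has the obstruction $\{A,B\}$, so $\mathrm{LD}^*(T_1)$ is undecidable over $\mathbb Z$.

**Proposition V.3.** *$\mathrm{LD}(T_1)$ is decidable over $\mathbb Z$.*

Thus saturation cannot be dropped from part 2 of Theorem IV.2. The reason is that these two types alone allow only finitely many tests on an argument of type $B$. The proof is in Appendix B.

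## VI. Related work and further directions

*Limit Datalog.* Kaminski et al. [2], [3] developed the first-order theory. They proved that entailment for limit-linear programs is coNEXPTIME-complete, using Presburger arithmetic and a reduction from tiling. This is essentially the case $k=1$ of Theorem V.2, and Appendix A follows their plan. To our knowledge, the closest result at higher order is the main theorem of [1].

*Removing higher-order values.* Representing closures by names is Reynolds's defunctionalisation [6]. It was applied to Horn clause verification by Bjørner, McMillan and Rybalchenko [7], and to higher-order constrained Horn clauses by Pham, Ramsay and Ong [8]. In general it introduces an infinite datatype of closures. Tameness lets us combine names with tables so that no new infinite sort is needed.

*Higher-order Datalog.* Charalambidis, Nomikos and Rondogiannis [11] showed that order-$k$ Datalog captures $(k-1)$-EXPTIME on ordered databases. The counters in Appendix A adapt their construction, which builds on that of Jones [10].

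*Future directions.* It remains to classify $\mathrm{LD}(T)$ for sets that are neither tame nor saturated. Our undecidability proof also uses the order reversal $n\mapsto-n$, so the boundary may lie elsewhere for backgrounds such as $\mathbb N$.

*Conclusion.* Tame higher-order limit Datalog is decidable exactly when its first-order fragment is. Over the integers, no weaker restriction on the set of types of first-class predicates preserves decidability.

## Appendix A. Supplementary material for Section V-B

We prove Theorem V.2. Write $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$.

### Upper bound

Let $\Gamma$ have size $n$, and use the ranking of Example III.5. Codes are needed only for types of order less than $k$ that occur within the types of $\Gamma$.

Let $t_j$ count the tuples of at most $n$ codes for such types of order at most $j$. Then $t_0\le2^{\mathrm{poly}(n)}$ and $t_{j+1}\le2^{\mathrm{poly}(n,t_j)}$. Each level of nesting in $H$ and $E$ multiplies the size by a polynomial in $n$ and $t_{k-1}$. So $\Gamma^\circ$, with its disjunctions left unexpanded, is computable in time $\exp_k(\mathrm{poly}(n))$.

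A model interprets each unary predicate $P$ as $\{x:x\ge m_P\}$, with $m_P\in\mathbb Z\cup\{\pm\infty\}$. Guess the truth values of the nullary predicates, the infinite thresholds, and the relative order of the finite thresholds.

Apart from its constraint $\varphi$, each body is now a positive Boolean combination $\psi$ of conditions $x_i\ge m_P$ on at most $n$ variables. Its value depends only on the largest finite threshold at or below each $x_i$, if there is one. Hence $\psi$ is equivalent to a disjunction of conjunctions $\bigwedge_{i\in J}x_i\ge m_{P_i}$.

We list these conjunctions by trying every $J$ and every $(P_i)_{i\in J}$. For each, evaluate $\psi$ with $x_i=m_{P_i}$ for $i\in J$ and the other variables below all finite thresholds. There are at most $\exp_k(\mathrm{poly}(n))$ trials.

Each clause thus becomes a conjunction of conditions
$$\neg\exists\bar x\,\Big(\varphi\wedge\bigwedge_{i\in J}x_i\ge m_{P_i}\wedge\neg\chi\Big),$$
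where the head $\chi$ is *true*, *false* or $x_0\ge m_Q$. Up to renaming the thresholds, each condition has size polynomial in $n$.

An existential Presburger formula can be converted in exponential time into an equivalent quantifier-free formula with congruences [12, Cor. 3.2]. Apply this to each condition and conjoin the guessed ordering. The result is a quantifier-free formula of size $\exp_k(\mathrm{poly}(n))$. Satisfiability of such formulas is in NP, which gives the bound.

### Lower bound

We reduce from the following tiling problem. The input is $n$ in unary, tiles $0,\dots,b-1$ with $b\ge2$, a required corner tile, and lists of forbidden horizontal and vertical pairs. The question is whether the square of side $N=\exp_k(n)$ can be tiled. This is $k$-NEXPTIME-hard by the standard encoding of computations [13].

*Counters.* For each $j<k$ we define level-$j$ indices for the numbers below $\exp_{j+1}(n)$, with operations max and pred and tests Zero and Pos.

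A level-0 index is an $n$-tuple over two elements $0,1\in S$. The tests and the predecessor relation take $O(n)$ clauses. At this level, $\mathrm{pred}\,i$ abbreviates fresh variables constrained by that relation.

A level-$(j+1)$ index is a relation $f$ between level-$j$ indices and $S$, where $f\,i\,s$ says that bit $i$ is $s$. Omitting level subscripts, the clauses are as follows, for $s\in\{0,1\}$.

$$
\begin{aligned}
\mathrm{max}\ i\ 1&\leftarrow\mathit{true}\\
\mathrm{All0}\ f\ i&\leftarrow f\,i\,0\wedge\big(\mathrm{Zero}\,i\vee(\mathrm{Pos}\,i\wedge\mathrm{All0}\,f\,(\mathrm{pred}\,i))\big)\\
\mathrm{Some1}\ f\ i&\leftarrow f\,i\,1\vee\big(\mathrm{Pos}\,i\wedge\mathrm{Some1}\,f\,(\mathrm{pred}\,i)\big)\\
\mathrm{pred}\ f\ i\ s&\leftarrow f\,i\,s\wedge\mathrm{Pos}\,i\wedge\mathrm{Some1}\,f\,(\mathrm{pred}\,i)\\
\mathrm{pred}\ f\ i\ s&\leftarrow f\,i\,(1-s)\wedge\big(\mathrm{Zero}\,i\vee(\mathrm{Pos}\,i\wedge\mathrm{All0}\,f\,(\mathrm{pred}\,i))\big)\\
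\mathrm{Zero}\ f&\leftarrow\mathrm{All0}\ f\ \mathrm{max}\\
\mathrm{Pos}\ f&\leftarrow\mathrm{Some1}\ f\ \mathrm{max}
\end{aligned}
$$

These clauses express binary decrement: a bit flips iff all lower bits are zero. Consider the indices obtained from max by applying pred to positive indices. By induction on the level and on the number of applications, exactly the correct bits and tests are derivable for them. The predicates for level $j$ have order at most $j+1$.

A *position* $p<N^2$ is a pair of level-$(k-1)$ indices, ordered lexicographically. The operations above express $p=0$, $p>0$, $p-1$, the last position, and the left and lower neighbours of $p$.

*Searching for a tiling.* We use downward closed predicates; negating their integer arguments restores the upward convention. The integer argument comes first, so all types are initial and of order at most $k$. Take the limit clauses together with the following, where $a$ ranges over tiles.

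$$
\begin{aligned}
\mathrm{Cur}(0)&\leftarrow\mathit{true}\\
\mathrm{Sh}(x,0)&\leftarrow\mathrm{Cur}(x)\\
\mathrm{Sh}(x,p)&\leftarrow p>0\wedge\mathrm{Sh}(bx,p-1)\\
J_a(x,p,0)&\leftarrow x=by+a+1\wedge\mathrm{Sh}(x-1,p)\\
J_a(x,p,q)&\leftarrow q>0\wedge x=by\wedge J_a(y,p,q-1)\\
\mathrm{Bad}(x,0)&\leftarrow J_a(x,0,0)\qquad\text{if $a$ is not the corner tile}\\
\mathrm{Bad}(x,p)&\leftarrow J_a(x,p,p)\wedge J_{a'}(x,p',p')\\
\mathrm{Bad}(x,p)&\leftarrow p>0\wedge\mathrm{Bad}(x,p-1)\\
\mathrm{Cur}(x)&\leftarrow\mathrm{Bad}(x,N^2-1)\\
\bot&\leftarrow\mathrm{Sh}(b,N^2-1)
\end{aligned}
$$

In the second clause for Bad, $p'$ is the left or lower neighbour of $p$, guarded by Pos, and $(a,a')$ is a pair forbidden in that direction.

The problem has polynomial size. A derivation of the goal meets only indices of the kind considered above. So by Lemma II.1 we may read positions as numbers and treat the clauses as first-order.

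Suppose $\mathrm{Cur}=(-\infty,z]$ with $z\ge0$, and interpret Sh, $J_a$ and Bad by the least sets satisfying their clauses. Then $\mathrm{Sh}(\cdot,p)$ has maximum $w=\lfloor z/b^p\rfloor$. The set $J_a(\cdot,p,p)$ has maximum $b^p(w'+1)$, where $w'$ is the largest integer at most $w$ that is congruent to $a$ modulo $b$.

This maximum exceeds $z$ iff $w'=w$, that is, iff digit $p$ of $z$ in base $b$ is $a$. Therefore $\mathrm{Bad}(z+1,N^2-1)$ holds iff the lowest $N^2$ digits of $z$ fail to form a tiling.

It follows that the number $z<b^{N^2}$ encoding a tiling gives a model. Conversely, suppose the least model of the definite clauses satisfies the goal clause. Then Cur has a maximum $z$ with $0\le z<b^{N^2}$. Since $\mathrm{Cur}(z+1)$ fails, the digits of $z$ form a tiling. ∎

## Appendix B. Supplementary material for Section V-C

We prove Proposition V.3. In the *monotone semantics*, $S$ and $W$ are discretely ordered, $o$ is the two-element chain, and function types contain the monotone functions. There the definite clauses of $\Gamma$ have a least model $\mathcal B$. Moreover, $\Gamma$ is satisfiable in the standard semantics iff $\mathcal B$ satisfies its goal clauses [4].

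In this semantics $\top$ is the best witness for a local relational variable. We may therefore replace every maximal term headed by such a variable with $\top$. Lemma II.1 and its proof remain valid with these constants in clauses.

Use $K$ for predicates of type $B\to A$ and $Y$ for those of type $A\to B$. An argument of type $A$ is now a variable, $\top$ or $K\,N$. An argument of type $B$ is a variable, $\top$ or $Y\,M$. None of these contains an integer variable.

In a clause with head $K\,b\,x$, the only relational variable is $b$. It occurs only as the head of an atom $b\,M$ or in a subterm $K'\,b$. Let $\Pi$ be the finite set of all these atoms $b\,M$, and let $\beta(b)\subseteq\Pi$ contain those that are true in $\mathcal B$ at $b$. The map $\beta$ is monotone.

Define $\mathcal B'$ by leaving each $Y$ unchanged and putting
$$K^{\mathcal B'}b=\bigcap\{K^{\mathcal B}b':\beta(b)\subseteq\beta(b')\}.$$
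This is a monotone interpretation below $\mathcal B$, so it satisfies the clauses for each $Y$.

Suppose the body of a clause with head $K\,b\,x$ holds in $\mathcal B'$ at $b$, and let $\beta(b)\subseteq\beta(b')$. Its atoms in $\Pi$ hold in $\mathcal B$ at $b$, hence at $b'$. Its other atoms hold in $\mathcal B$ at $b'$ by monotonicity, because $K'^{\mathcal B'}b\subseteq K'^{\mathcal B}b'$ for every $K'$. So $K^{\mathcal B}b'\,x$ holds for all such $b'$, and the head holds in $\mathcal B'$. By leastness $\mathcal B'=\mathcal B$. In particular, $K^{\mathcal B}b$ depends only on $\beta(b)$.

Thus $\top$ and the sets $K^{\mathcal B}b$ form a finite family $V_A$ of upward closed subsets of $\mathbb Z$. Likewise $\top$ and the elements $Y^{\mathcal B}a$, for $a\in V_A$, form a finite set $V_B$. A satisfiable problem therefore has a finite certificate consisting of:

- a finite family $V_A$ of upward closed sets containing $\mathbb Z$, and a finite set $V_B$ with a distinguished element $\top$;
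- maps $K:V_B\to V_A$ and $Y:V_A\to V_B$ for the predicates;
- an application table $V_B\times V_A\to\{0,1\}$ in which $\top$ is always true.

The requirement is that all clauses hold when relational variables range over $V_A$ and $V_B$. This is a Presburger sentence, so it can be checked.

Conversely, in any certificate every derivable atom is true, by induction on derivations. A problem with a certificate is therefore not refuted, and is satisfiable by Lemma II.1. Searching in parallel for a certificate and for a refutation decides satisfiability. ∎
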